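# Identification of Regular Segmental Hidden Markov Models from Unsegmented Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

In a segmental hidden Markov model each visit to a state selects a duration and a random distribution, the target, from which all frames of the segment are drawn. It is shown that, among regular models, the law of the unsegmented observations determines the joint law of the observations and the segment boundaries. Regularity, for models with at most $N$ states, means that durations are unbounded and that no non-trivial linear combination of the target laws is confined to a linear space of dimension $6N^2$. No parametric family is assumed, the transition matrix may be singular and states may be tied. A regular $N$-state model which is untied and has an invertible transition matrix is identified completely among all models with at most $N$ states. Counterexamples show that neither part of regularity can be dropped. For untied stationary models with irreducible, invertible transitions and durations of finite variance, a non-iterative estimator is derived. It converges at rate $T^{-1/2}$ under two conditions on its test functions, which are verified for gaussian models with distinct states.

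## Contents

1. Executive Summary
2. Introduction
3. Segmental Hidden Markov Models
4. Identification of Segmental HMMs
5. Relationship with Models of Low Target Dimension
6. Parameter Estimation for Segmental HMMs
7. Conclusions

Appendices: A. Proof of Claim 2; B. Proof of Claim 6; C. Existence of suitable features

## 1 Executive Summary

A segmental hidden Markov model (HMM) distinguishes variation which is fixed for the length of a segment from variation between its frames. Training data rarely show where the segments begin and end. Two questions therefore precede any interpretation of a trained model:

(i) Can two models explain unlimited data equally well while disagreeing about the segments?

(ii) If not, can the correct model be computed without a good initial guess?

This report answers the first question for a large nonparametric class, and the second for a subclass containing non-degenerate stationary gaussian models. Both answers come from exchanging two neighbouring frames. The exchange has no statistical effect inside a segment, so any effect it does have is due to a boundary. When the targets are sufficiently variable, these effects determine the statistics of the boundaries completely.

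## 2 Introduction

Segmental HMMs were proposed by Russell [1], who defined a state by a probability law on a set of distributions and derived reestimation formulae for the gaussian case. That case was developed by Gales and Young [2]. Similar constructions occur in random-effects models of waveforms [3] and, with one state, in product partition models of change points [4]. Reestimation improves a criterion locally. It does not show that the data determine the division between extra-segmental and intra-segmental variability.

The closest identification results do not settle this question.

**(a) Finite state HMMs.** Following [5], nonparametric HMMs were identified in [6] for linearly independent output laws, and in [7] for distinct ones. Both results require a finite hidden state space and an invertible transition matrix. The frame-level state of a segmental HMM includes a target, which may range over an infinite-dimensional set.

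**(b) General state spaces.** The results of [8] assume that certain integral operators are injective. Injectivity of the map from latent to observed distributions fails for a continuum of targets over a finite codebook, and for gaussian targets with unrestricted mean and variance. Injectivity is avoided in [9], but there each observation must be the hidden state plus noise from one fixed law.

**(c) Grouped samples.** Finite mixtures of arbitrary distributions are identified by groups of observations known to share a component [10]. Here the groups are hidden and the mixtures are infinite.

**(d) Spectral methods.** Moment methods for HMMs [11, 12] have been extended to hidden semi-Markov models with bounded durations and one fixed output law per state [13]. They do not cover random targets.

The purpose of this report is to show that, for regular models, *unsegmented data identify everything that data with marked boundaries would identify*. The target families are unknown and may differ between the models being compared.

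Section 3 defines the models. Section 4 states and proves the main result, Claim 1. Section 5 gives counterexamples when regularity fails, and section 6 derives the estimator.

## 3 Segmental Hidden Markov Models

### 3.1 Definition of the model

Observations lie in a standard Borel space, such as a euclidean space or a finite codebook. Let $\mathcal P$ be the set of probability measures $v$ on this space, and write $v(f)=\int f\,dv$. The $\sigma$-field on $\mathcal P$ is generated by the maps $v\mapsto v(f)$.

A *unit* is a pair $(b,D)$, where the *target law* $b$ is a probability measure on $\mathcal P$ and $D$ is a law on the positive integers. A segmental HMM $\mathcal M$ has finitely many states, a transition matrix $A=[a_{ij}]$, and a unit $(b_i,D_i)$ for each state. On entering state $i$ it independently draws $d$ from $D_i$ and $v$ from $b_i$, emits $d$ independent frames from $v$, and makes a transition. A self-transition starts a new segment.

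Several states may carry the same unit. If no two do, the model is *untied*. Units are indexed by $r$, and $i\in r$ means that state $i$ carries unit $r$.

Two observation schemes are treated together.

- **Utterances.** The first state has law $\pi$. After a segment in state $i$ the process stops with probability $\eta_i=1-\sum_j a_{ij}$. Every state is reachable and stopping is certain.
- **Streams.** The matrix $A$ is stochastic, mean durations are finite and the process is stationary. Here $\pi_i>0$ is the probability that a segment in state $i$ begins at a given frame, and $\eta_i=1$.

The *output law* is the law of the frames. The *segmented law* is the joint law of the frames and the boundary positions, without state labels.

### 3.2 Regular models

A model with at most $N$ states is *$N$-regular* if:

**(R1)** every duration law has unbounded support;

**(R2)** whenever $\sum_r t_rb_r$ vanishes outside a linear space of signed measures of dimension at most $6N^2$, all the coefficients $t_r$ are zero.

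Condition (R2) holds for every $N$ if the $b_r$ are linearly independent and give zero mass to each finite-dimensional space. The latter is true of any non-atomic law on a linearly independent family of distributions, such as the gaussian family.

In a *gaussian* unit the target is $\mathcal N(c,\tau)$ with $c\sim\mathcal N(\mu,\gamma)$, where $\tau$ is positive definite. Such units satisfy (R2) for every $N$ if their triples $(\mu,\gamma,\tau)$ are distinct and each $\gamma\ne0$. Indeed, different $\tau$ give mutually singular target laws, and distinct gaussian laws for $c$ are linearly independent.

Over a codebook with more than $6N^2$ symbols, any linearly independent target laws with densities on the simplex satisfy (R2).

### 3.3 Forward and backward series

A *letter* is a bounded measurable function of one frame. A *word* is a finite sequence of letters $x=f_1\cdots f_d$, of length $|x|=d$. The constant letter is written $1$. Put

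$$m_i(x)=\int v(f_1)\cdots v(f_d)\,b_i(dv).\tag{1}$$

This is unchanged by permuting the letters or appending the letter $1$. By the monotone class theorem, a finite signed measure on $\mathcal P$ is determined by its moments (1).

Let $D_i^*=D_i$ for utterances, and $D_i^*(d)=\sum_{e\ge d}D_i(e)$ for streams. Define diagonal matrices $S(x)$ and $R(x)$ with entries

$$S_i(x)=D_i(|x|)\,m_i(x),\qquad R_i(x)=D_i^*(|x|)\,m_i(x).$$

For non-empty words define a row vector $\alpha$, a column vector $\beta$ and a matrix $G$ by

$$\alpha(x)=\pi R(x)+\sum\alpha(x')AS(x''),\tag{2}$$
$$\beta(x)=R(x)\eta+\sum S(x')A\beta(x''),\tag{3}$$
$$G(x)=S(x)A+\sum S(x')A\,G(x'').\tag{4}$$

Each sum is over factorisations $x=x'x''$ into non-empty words. Thus $\alpha$ describes frames up to a boundary, $\beta$ frames after a boundary, and $G$ frames between two boundaries.

Let $F(x)$ be the expectation of $\prod_t f_t(y_t)$, restricted for utterances to the event that the length is $|x|$. Put $B_0=F$, and for $k\ge1$

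$$B_k(x_0,\dots,x_k)=\alpha(x_0)A\,G(x_1)\cdots G(x_{k-1})\,\beta(x_k).\tag{5}$$

This is the contribution to $F(x_0\cdots x_k)$ from segmentations with boundaries at all $k$ indicated cuts, and possibly elsewhere. The function $F$ determines the output law. By inclusion and exclusion, the $B_k$ together determine the segmented law.

Given the segmentation, two frames in the same segment are exchangeable. Hence, for letters $f,g$ and possibly empty words $u,w$,

$$B_k(\dots,ufgw)-B_k(\dots,ugfw)=B_{k+1}(\dots,uf,gw)-B_{k+1}(\dots,ug,fw).\tag{6}$$

A *series* is a function of non-empty words which is a finite signed measure in each letter. The *first-frame space* of a series $K$ is the span of the measures $f\mapsto K(fw)$, over all possibly empty words $w$. The *last-frame space* is defined symmetrically.

## 4 Identification of Segmental HMMs

### 4.1 A simple example

For a one-state stream with $D(1)=0$, equation (6) gives

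$$F(hfgk)-F(hgfk)=\pi\,[\,m(hf)\,m(gk)-m(hg)\,m(fk)\,].\tag{7}$$

If the target is fixed, as in a conventional semi-Markov model, the bracket is zero and the boundaries are invisible. If the target varies, $g$ can be chosen with $m(hg)=0$ and $m(gk)\neq0$. The observable left side then equals the contribution of a boundary.

In general, (6) determines $B_1$ only up to a term which is symmetric in the two letters next to the cut. The main task is to exclude such terms.

### 4.2 The identification theorem

**Claim 1**

*Let $\mathcal M$ be $N$-regular. Let $\mathcal M'$ be a segmental HMM with at most $N$ states and the same output law, under the same observation scheme.*

*(a) If $\mathcal M'$ is also $N$-regular, the two models have the same segmented law.*

*(b) If $\mathcal M$ has exactly $N$ states, is untied and has an invertible transition matrix, then $\mathcal M'$ has the same $\pi$, $A$, duration laws and target laws as $\mathcal M$, after renumbering its states. Regularity of $\mathcal M'$ is not required.*

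Part (a) allows any finite topology, including left-right word models which share units. It implies that the posterior distribution of the boundaries depends only on the output law.

**Proof**

There are three stages:

- moments in which most letters are constrained still distinguish the target laws (Claim 2);
- no non-zero combination of the $\beta_i$ has a small first-frame space (Claim 3);
- a disagreement between the two models would produce such a combination.

#### 4.2.1 Analysis of a single model

**Claim 2**

*Let the $b_r$ satisfy (R2). Let $\mathcal E$ be a space of finite signed measures of dimension at most $6N^2$, and let $L$ be the set of letters annihilated by $\mathcal E$. Then the following holds for all sufficiently large $d$. If $\sum_r t_rm_r(x)=0$ for every word $x$ of length $d$ with more than half of its letters in $L$, then every $t_r$ is zero.*

This is proved in appendix A.

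**Claim 3**

*Let at most $N$ states carry units satisfying (R1) and (R2). Define $\beta$ by (3), with any real $A$ and $\eta$ and either choice of $D^*$. If the first-frame space of $c\beta=\sum_i c_i\beta_i$ has dimension at most $4N^2$, then for every unit $r$*

$$\Gamma_r:=\sum_{i\in r}c_i(A\beta)_i=0,\qquad \zeta_r:=\sum_{i\in r}c_i\eta_i=0,\tag{8}$$

*and consequently $c\beta=0$.*

Reversing words and transposing $A$ gives the corresponding statement for (2) and last-frame spaces, with any real $\pi$.

**Proof**

Let $W$ be the span of the $\beta_i$. Let $\mathcal E$ be the sum of:

- the first-frame space of $c\beta$;
- the span of the measures $f\mapsto m_i(f)$;
- all first-frame spaces of dimension at most $N$ which belong to members of $W$.

The members of $W$ in the last item are spanned by at most $N$ of their number, so that item has dimension at most $N^2$. Thus $\dim\mathcal E\le4N^2+N+N^2\le6N^2$. Let $L$ be as in Claim 2. Note that $S(f)=R(f)=0$ for $f\in L$.

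The following observation is used twice.

($*$) *Let $K_h=\sum_i\lambda_i(h)(A\beta)_i$, where the $\lambda_i$ are signed measures. If $K_h(kw)=K_k(hw)$ for all letters $h,k$ and all possibly empty $w$, then $K_f=0$ for $f\in L$.*

Indeed, the symmetry places the first-frame space of $K_h\in W$ in the span of the $\lambda_i$. That first-frame space has dimension at most $N$, so it lies in $\mathcal E$. Therefore $K_f(hw)=K_h(fw)=0$.

Now define

$$q(x)=cR(x)\eta,\qquad Q_x(w)=cS(x)A\beta(w),$$
$$H_x(w)=q(xw)+\sum_{w=w'w''}Q_{xw'}(w''),$$

with $w,w',w''$ non-empty. In $Q_x$ the first segment ends with $x$, and in $H_x$ it continues beyond $x$. All three quantities are symmetric in the letters of $x$, and $H_\emptyset=c\beta$. Directly from the definitions,

$$H_x(h)=q(xh),\qquad H_x(hw)=H_{xh}(w)+Q_{xh}(w)\quad(w\neq\emptyset),\tag{9}$$
$$H_{xh}(kw)=H_{xk}(hw)\quad(w\text{ possibly empty}).\tag{10}$$

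Call $x$ *null* if $q(x)=0$ and $Q_x=H_x=0$. In what follows $f\in L$, and $g$ is any letter.

*The word $f$ is null.* Both $q(f)$ and $Q_f$ vanish because $R(f)=S(f)=0$. Also $c\beta(fw)=0$, so (9) gives $H_f=0$.

*If $x$ is null, so is $xf$.* By (9),

$$q(xg)=0,\qquad H_{xg}+Q_{xg}=0.\tag{11}$$

By (10) and (11), observation ($*$) applies to $K_h=Q_{xh}$. Hence $Q_{xf}=0$, and (11) shows that $xf$ is null.

*If $x$ is null, so is $xgf$.* Let hats denote the above quantities with $c$ replaced by $\hat c=cS(xg)A$, so that $Q_{xg}=\hat H_\emptyset$. Evaluating (11) at $hkw$ and using (9) gives

$$H_{xgh}(kw)+\hat H_h(kw)+(Q_{xgh}+\hat Q_h)(kw)=0.$$

The first two terms are symmetric in $h$ and $k$, by (10). So ($*$) applies to $K_h=Q_{xgh}+\hat Q_h$. Since $\hat Q_f=0$, it follows that $Q_{xgf}=0$. Equation (11) for the null word $xf$ now gives $q(xgf)=0$ and $H_{xgf}=0$.

A word with more than half of its letters in $L$ can be reordered as one letter of $L$ followed by blocks of the forms $f$ and $gf$. Every such word $x$ is therefore null. If $|x|=d$, this gives

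$$\sum_r D_r(d)\,\Gamma_r(w)\,m_r(x)=0,\qquad\sum_r D_r^*(d)\,\zeta_r\,m_r(x)=0.$$

By Claim 2, $D_r(d)\Gamma_r(w)=D_r^*(d)\zeta_r=0$ for all large $d$. Condition (R1) gives (8). Grouping the terms of (3) by unit then gives $c\beta=0$. ∎

#### 4.2.2 Comparison of two models

The proof of Claim 1 can now be completed. Primes refer to $\mathcal M'$. It will be shown by induction that $B_k=B_k'$ for all $k$. The case $k=0$ is the hypothesis.

Suppose that $B_k=B'_k$. Fix $x_0,\dots,x_{k-1}$ and put

$$K(x,w)=B_{k+1}(x_0,\dots,x_{k-1},x,w),\qquad\Delta=K'-K.$$

The *right space* of such a kernel is the span of the series $K(x,\cdot)$, and its *left space* is the span of the series $K(\cdot,w)$. By (5), $K$ and $K'$ have rank at most $N$, and their right spaces lie in $W$ and $W'$ respectively.

The left space of $K$ lies in the span of the components of a solution of (2). For $k=0$ this solution is $\alpha$. For $k\ge1$ it is obtained by replacing $\pi R$ with $cS$, where $c=\alpha(x_0)AG(x_1)\cdots G(x_{k-1})$. Claim 3 therefore applies on both sides of $K$.

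By (6),

$$\Delta(uf,gw)=\Delta(ug,fw).\tag{12}$$

Write $\Delta(x,w)=\sum_{j\le2N}\phi_j(x)\psi_j(w)$. By (12), the first-frame space of $\Delta(uf,\cdot)$ lies in the span of the $2N$ measures $g\mapsto\phi_j(ug)$. At most $2N$ series $\Delta(uf,\cdot)$ span the right space of $\Delta$. Hence **every member of the right space of $\Delta$ has a first-frame space of dimension at most $4N^2$**. The corresponding statement holds on the left.

By Claim 3, the right spaces of $K$ and $\Delta$ intersect trivially, and so do their left spaces. Concatenating minimal factorisations of $K$ and $\Delta$ therefore gives a minimal factorisation of $K'=K+\Delta$. Consequently

$$\operatorname{rank}K'=\operatorname{rank}K+\operatorname{rank}\Delta,\tag{13}$$

and the right space of $\Delta$ lies in that of $K'$, and hence in $W'$.

*Part (a).* Claim 3 for $\mathcal M'$ shows that the right space of $\Delta$ is zero. This completes the induction.

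*Part (b).* The $\beta_i$ are linearly independent. For if $c\beta=0$, then (8) gives $c_i(A\beta)_i=0$ and $c_i\eta_i=0$, and the two factors $(A\beta)_i$ and $\eta_i$ cannot both vanish. The $\alpha_i$ are independent in the same way, because every state is reachable.

Thus $B_1=\alpha A\beta$ has rank $N$, and (13) forces $\Delta=0$ when $k=0$. It follows that $\mathcal M'$ has $N$ states and $W'=W$. For $k\ge1$ the right space of $\Delta$ then lies in $W$, and is zero by Claim 3. Again $B_k=B_k'$ for all $k$.

Write $\beta=Z\beta'$ with $Z$ invertible. From $B_1=B_1'$ it follows that $\alpha'A'=\alpha AZ$. Then $B_2=B_2'$ gives $G(x)Z=ZG'(x)$. By (4) and induction on $|x|$,

$$S(x)AZ=ZS'(x)A'.$$

Summing over $x=1^d$, $d\ge1$, gives $AZ=ZA'$. So $A'$ is invertible and $S(x)Z=ZS'(x)$. In particular, $Z_{ij}\ne0$ implies $S_i=S_j'$.

The equality $S_i=S_j'$ gives $D_i=D'_j$. By (R1) it also gives equality of moments of arbitrarily high order, and hence of all orders, so $b_i=b'_j$. Since $\mathcal M$ is untied, the invertible matrix $Z$ has exactly one non-zero entry in each row and column. These entries equal one because every $\beta_i$ and $\beta'_j$ has total mass one: $\sum_d\beta_i(1^d)=1$ for utterances, and $\beta_i(1)=1$ for streams.

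After renumbering, $Z=I$. The units agree, $A'=A$ and $\alpha'=\alpha$. Finally (2) gives $\pi'=\pi$. ∎

### 4.3 Models with singular transition matrices

Even marked boundaries need not determine the states. For example, states which are chosen independently and share a duration law can be merged into one. Claim 1(a) shows that hiding the boundaries introduces no further ambiguity among regular models. Two consequences follow.

**Claim 4**

*Let $\mathcal M$ and $\mathcal M'$ be $N$-regular with the same output law.*

*(i) If both are utterance models which visit each state exactly once, in order, then they are equal.*

*(ii) Suppose that all duration laws are Poisson laws shifted by one, and that distinct units of the same model have distinct duration laws. Then the models have the same units and the same law for the sequence of units. If both are untied, they are equal up to renumbering.*

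**Proof**

In (i), the law of the $i$th segment is $S_i$, which determines its unit.

In (ii), the segmented law determines $\sum_rp_rS_r$, where $p_r>0$ is the expected number of segments of unit $r$ per utterance or per frame. The target laws of both models span a finite-dimensional space. On this space the kernels of the order-$d$ moment maps decrease to zero, and so vanish for large $d$. Hence

$$\sum_rp_rD_r(d)\,b_r=\sum_rp'_rD'_r(d)\,b'_r\quad\text{for all large }d.$$

Distinct Poisson laws are linearly independent on every tail, so the units agree.

The same moment argument, with (R1) and (R2), shows that the $S_r$ are linearly independent. So are their tensor products. The joint law of successive segments therefore determines that of successive units. ∎

## 5 Relationship with Models of Low Target Dimension

Suppose that all targets are mixtures of a few fixed distributions, with only the weights chosen at random. Then (R2) fails. It might be expected that continuous, linearly independent target laws would still be enough for identification. They are not.

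**Claim 5**

*Over a binary codebook there is a one-parameter family of untied two-state stream models with a common output law and pairwise different segmented laws. Each has geometric durations, a positive invertible transition matrix, and linearly independent target laws with densities.*

**Proof**

Let the symbols be $\pm1$. For $s\in[-2,2]$ let $v_s$ be the target with mean $s/4$. On $\ell^2$, with basis $e_0,e_1,\dots$, let $Xe_k=e_{k-1}+e_{k+1}$, where $e_{-1}=0$. Let $P$ be the orthogonal projection onto $e_0$.

For $|\theta|<1$, the spectral measure $\nu_\theta$ of $X+\theta P$ at the cyclic vector $e_0$ has the classical Bernstein-Szegő density

$$\frac{\sqrt{4-s^2}}{2\pi(1-\theta s+\theta^2)},\qquad|s|\le2.$$

Its third moment is $2\theta+\theta^3$.

Put $\psi=(1,1)^{\mathsf T}/\sqrt2$, $\chi=(1,-1)^{\mathsf T}/\sqrt2$ and, for small $\varepsilon$,

$$\Theta=\operatorname{diag}(\tfrac12,-\tfrac12)+\varepsilon\chi\chi^{\mathsf T}.$$

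Let $\Theta$ have eigenvalues $\theta_i$ and orthonormal eigenvectors $\xi_i$. The numbers $p_i=(\xi_i^{\mathsf T}\psi)^2$ are close to $\frac12$. In state $i$ draw $s$ from $\nu_{\theta_i}$, and set

$$D(d)=\tfrac34\left(\tfrac14\right)^{d-1},\qquad a_{ij}=\tfrac43p_j-\tfrac13\delta_{ij}.$$

The matrix $A$ is positive, with eigenvalues $1$ and $-\frac13$.

The pair $(i,s)$ is a frame-level Markov chain with stationary law $p_i\nu_{\theta_i}(ds)$. By the spectral theorem, its $L^2$ space can be identified with $\mathbb R^2\otimes\ell^2$ so that the indicator of state $i$ becomes $(\xi_i^{\mathsf T}\psi)\,\xi_i\otimes e_0$. The constant function becomes $\psi\otimes e_0$. Multiplication by $s$ and the transition operator become, respectively,

$$Y=I\otimes X+\Theta\otimes P,\qquad\mathcal K=\tfrac14I+(\psi\psi^{\mathsf T}-\tfrac14I)\otimes P.$$

The operator $\mathcal K$ is symmetric, does not depend on $\varepsilon$, and annihilates $\chi\otimes e_0$. Hence $Y\mathcal K$ does not depend on $\varepsilon$ either.

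Each $v_s(f)$ is affine in $s$. So $F(x)$ is the matrix element at $\psi\otimes e_0$ of a product of linear combinations of $\mathcal K$ and $Y\mathcal K$. The output law is therefore independent of $\varepsilon$.

However $\Theta\psi=\chi/2$. Given that three consecutive frames lie in one segment, their expected product is

$$\psi^{\mathsf T}(2\Theta+\Theta^3)\psi/64=\varepsilon/256.\qquad∎$$

Nor can $6N^2$ be replaced in Claim 1(a) by any constant.

**Claim 6**

*Over every codebook of size $n\ge2$ there are two utterance models, with tied states, which have the same output law and different segmented laws. Their durations are geometric, and their units have linearly independent target laws with densities on the simplex.*

This is proved in appendix B.

Condition (R1) is also needed. Over a codebook with uniform distribution $e$, a symmetric Dirichlet target with total parameter $\kappa$ gives two frames the joint law $(\operatorname{diag}e+\kappa ee^{\mathsf T})/(\kappa+1)$. So an utterance consisting of one two-frame segment with $\kappa=3$ has the same law as a fair choice between:

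- one two-frame segment with $\kappa=1$;
- two one-frame segments with $\kappa=3$.

Both models satisfy (R2) with $N=3$ if there are more than 54 symbols.

## 6 Parameter Estimation for Segmental HMMs

In this section $\mathcal M$ is an untied stream model with a known number $N$ of states. Its transition matrix is irreducible and invertible, and its durations have finite variance. Letters may be complex, and all series are extended linearly to combinations of words.

Choose *features* $\varphi_1,\dots,\varphi_p$, which are letters and include $1$. Identify $g\in\mathbb C^p$ with the letter $\sum_j g_j\varphi_j$. Choose also four *contexts* $u_1,u_2,w_1,w_2$, which are linear combinations of possibly empty words. Let $U_k$ and $V_l$ be the $p\times N$ matrices whose $j$th rows are $\alpha(u_k\varphi_j)A$ and $\beta(\varphi_jw_l)^{\mathsf T}$. Two conditions are required.

**(E1)** The matrix $[U_1\ U_2\ V_1\ V_2]$ has rank $4N$.

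**(E2)** For two chosen combinations $z_0,z_1$ of non-empty words in the features, $S(z_0)$ is invertible and the diagonal entries of $S(z_1)S(z_0)^{-1}$ are distinct.

### 6.1 Derivation of the estimation formulae

**Claim 7**

*(a) Under (E1) and (E2), the procedure below estimates $A$ and $S(x)$ from $T$ consecutive frames with error $O_P(T^{-1/2})$, up to renumbering. Here $x$ is any fixed word in the features. In particular it estimates each $D_i(d)=S_i(1^d)$.*

*(b) If $\mathcal M$ is $N$-regular, choices satisfying (E1) and (E2) exist.*

*(c) Let $\mathcal M$ be gaussian, with distinct triples $(\mu_i,\gamma_i,\tau_i)$ and each $\gamma_i\ne0$. Suppose that every $D_i$ gives positive mass to $\{2,\dots,d_0\}$ for a known $d_0$; the durations may be bounded. Then the choice in appendix C, based on $4N+4$ random frequencies, satisfies (E1) and (E2) almost surely. The parameters $\mu_i,\gamma_i,\tau_i$ are estimated at the same rate.*

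**Proof**

Parts (b) and (c) are proved in appendix C. For (a), suppose first that $F$ is known exactly.

**Derivation of the boundary subspaces.** Let $\Omega_{kl}$ have entries $F(u_k\varphi_i\varphi_jw_l)-F(u_k\varphi_j\varphi_iw_l)$. By (6),

$$\Omega_{kl}=U_kV_l^{\mathsf T}-V_lU_k^{\mathsf T}.\tag{14}$$

By (E1), its column space is $\operatorname{col}U_k\oplus\operatorname{col}V_l$, and

$$\operatorname{col}U_k=\operatorname{col}\Omega_{k1}\cap\operatorname{col}\Omega_{k2},\qquad\operatorname{col}V_l=\operatorname{col}\Omega_{1l}\cap\operatorname{col}\Omega_{2l}.$$

Take an orthonormal basis $\tilde U_1$ of $\operatorname{col}U_1$. Then $\tilde U_1=U_1Z$ for an unknown invertible $Z$. The equation $\Omega_{1l}=\tilde U_1\tilde V_l^{\mathsf T}-\tilde V_l\tilde U_1^{\mathsf T}$ has exactly one solution with columns in $\operatorname{col}V_l$, because that space meets $\operatorname{col}U_1$ trivially. The solution is $\tilde V_l=V_lZ^{-\mathsf T}$. Similarly $\Omega_{21}$ gives $\tilde U_2=U_2Z$.

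**Derivation of $\tilde\beta=Z^{-1}\beta$.** Let $e_i$ be the standard basis of $\mathbb C^N$. Choose letters $f_{ki}$ with $\tilde U_k^{\mathsf T}f_{ki}=e_i$. By (E1), any $g\in\mathbb C^p$ can be split as $g^{(1)}+g^{(2)}$ with $\tilde U_k^{\mathsf T}g^{(k)}=0$. For these letters the second term on the right of (6) vanishes, and so

$$\tilde\beta_i(gw)=\sum_{k=1}^2\left[F(u_kf_{ki}g^{(k)}w)-F(u_kg^{(k)}f_{ki}w)\right].\tag{15}$$

**Derivation of $\tilde G=Z^{-1}GZ$.** The exchange argument, applied after a boundary, gives

$$\beta(xghw)-\beta(xhgw)=G(xg)\beta(hw)-G(xh)\beta(gw).$$

Choose $h_{lj}$ with $\tilde V_l^{\mathsf T}h_{lj}=e_j$, and split $g=g^{[1]}+g^{[2]}$ with $\tilde V_l^{\mathsf T}g^{[l]}=0$. Then, for possibly empty $x$,

$$\tilde G(xg)\,e_j=\sum_{l=1}^2\left[\tilde\beta(xg^{[l]}h_{lj}w_l)-\tilde\beta(xh_{lj}g^{[l]}w_l)\right].\tag{16}$$

**Derivation of $A$ and $S$.** By (4), the matrices $\tilde S(x)=Z^{-1}S(x)AZ$ are given recursively by

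$$\tilde S(x)=\tilde G(x)-\sum\tilde S(x')\tilde G(x'').$$

Furthermore

$$\tilde S(z_1)\tilde S(z_0)^{-1}=Z^{-1}S(z_1)S(z_0)^{-1}Z.$$

As in [11, 12], the left eigenvectors of this matrix are the rows of $Z$, up to order and scale. The scales are fixed by $Z\tilde\beta(1)=(1,\dots,1)^{\mathsf T}$. Hence $S(x)A$ is known. Its row sums give $S(x)$, and $A$ follows on taking $x=z_0$.

**Sampling error.** Replace $F$ by averages along the stream. Replace each $\operatorname{col}\Omega_{kl}$ by the leading singular subspace of dimension $2N$. Replace each intersection by the leading $N$-dimensional eigenspace of the sum of the two orthogonal projections. Solve the linear equations by least squares, with minimum norm when they are underdetermined.

By (E1) and (E2), the required spectral gaps are positive and the linear systems have full rank. The output is therefore a locally Lipschitz function of finitely many averages, uniformly over the choice of orthonormal basis.

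To bound these averages, cut the stream at the start of every segment in state 1. The resulting cycles are independent and identically distributed, and their lengths have finite variance. For a centred statistic of $\ell$ consecutive frames, the cycle sums form a stationary, $\ell$-dependent sequence with mean zero and finite variance.

Split this sequence into $\ell+1$ sequences of independent terms. By Kolmogorov's inequality, all partial sums over at most $T$ cycles are together $O_P(\sqrt T)$. The incomplete cycles at the two ends contribute $O_P(1)$, by stationarity. Each average thus has error $O_P(T^{-1/2})$. ∎

### 6.2 Remarks on the estimation formulae

The procedure uses no initial model and never segments the data. For fixed features and words its cost is linear in $T$. In the gaussian case it uses windows of at most $d_0+4$ frames.

The constants in the error bound depend on the model, and no uniform finite-sample bound is claimed. Part (b) is an existence statement: the features which it provides may depend on the model. Those in part (c) depend only on $N$, $d_0$ and the dimension of the observations.

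## 7 Conclusions

Among regular segmental HMMs, the output law determines the segmented law, whatever the topology and the target families. For a regular untied model with an invertible transition matrix, it determines every parameter among all models with no more states. In that case the separation of extra-segmental from intra-segmental variability proposed in [1] is fixed by the distribution of the data. Under the conditions of section 6, transitions, durations and segment moments can be estimated by linear algebra at the parametric rate.

Identification can fail when durations are bounded or targets have low dimension. The dimension required in Claim 1(a) must grow with the number of states. Whether quadratic growth is necessary remains open.

## A Proof of Claim 2

*Choice of a letter.* Let $\epsilon_1,\dots,\epsilon_k$ be a basis of $\mathcal E$, with dual letters $g_1,\dots,g_k$. Let $h_1,h_2,\dots$ be letters which separate finite signed measures. Put

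$$f_j=h_j-\sum_l\epsilon_l(h_j)\,g_l,$$

rescaled so that $|f_j|\le1$. Each $f_j$ lies in $L$, and $v\in\mathcal E$ exactly when every $v(f_j)$ is zero.

For $v\notin\mathcal E$, the power series $\sum_jt^jv(f_j)$ has only countably many zeros in $(0,\frac12)$. By Fubini's theorem there is a $t$ in this interval for which $f=\sum_jt^jf_j$ satisfies $v(f)\ne0$ for almost every $v\notin\mathcal E$, under each $b_r$. Also $f\in L$ and $|f|\le1$.

By (R2), the measures $v(f)^2\,b_r(dv)$ are linearly independent. Let $J$ be the number of units. Since moments determine measures, there are words $x_1,\dots,x_J$ such that

$$\delta(l)=\det\left[m_r(f^{2l}x_j)\right]_{r,j}$$

satisfies $\delta(1)\neq0$. Here $f^{2l}$ is the word consisting of $2l$ copies of $f$. Let $\ell=\max_j|x_j|$.

*The determinant as a moment sequence.* A similar use of determinants occurs in Luecking's theorem on Toeplitz operators [14]. Write $v(x_j)$ for the product of $v(g)$ over the letters $g$ of $x_j$. By linearity in each row,

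$$\delta(l)=\int\Big(\prod_rv_r(f)^2\Big)^l\det[v_r(x_j)]\,\prod_rb_r(dv_r)=\int_0^1s^l\,\omega(ds),$$

for a finite signed measure $\omega$ which does not depend on $l$.

Suppose that the conclusion of Claim 2 fails for infinitely many $d$. For such a $d$, let $d/4<l\le(d-\ell)/2$. Pad each word $f^{2l}x_j$ with $1$'s to length $d$. More than half of its letters lie in $L$, so the rows of the matrix are dependent and $\delta(l)=0$.

The sum of $1/l$ over this range tends to $\log2$ as $d\to\infty$. Hence the set $\Lambda=\{l\ge1:\delta(l)=0\}$ satisfies $\sum_{l\in\Lambda}1/l=\infty$.

The Müntz-Szász theorem [15, Theorem 15.26] states that in this case $1$ and the powers $s^l$, $l\in\Lambda$, span a dense subspace of $C[0,1]$. Since the function $s$ vanishes at zero, it is a uniform limit of combinations of these powers alone. Thus $\delta(1)=0$, a contradiction. ∎

## B Proof of Claim 6

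Represent laws on finite strings by formal series in non-commuting symbols $y_1,\dots,y_n$. Choose laws $b^0,\dots,b^n$ on the simplex with densities and disjoint supports, and put $M_{kj}=\int v_k\,b^j(dv)>0$. Place $b^j$ near the $j$th vertex for $j\ge1$, so that $[M_{kj}]_{1\le k,j\le n}$ is invertible.

Let unit $(k,j)$ have target law $v_k\,b^j(dv)/M_{kj}$ and duration law $(1-\rho)\rho^{d-1}$. These target laws are linearly independent. Hence so are the corresponding segment series $S_{kj}$.

The series $S^j=\sum_kM_{kj}S_{kj}$ describes a segment with target law $b^j$. Conditioning on its first symbol gives

$$S^j=\sum_ky_kC_{kj},\qquad C_{kj}=M_{kj}(1-\rho+\rho S_{kj}).$$

The matrix $C=[C_{kj}]_{1\le k,j\le n}$ has an invertible constant term, so the symbols $y_k$ can be eliminated:

$$S^0=(S^1,\dots,S^n)\,C^{-1}\,(C_{10},\dots,C_{n0})^{\mathsf T}.\tag{17}$$

Expand $C^{-1}$ as a geometric series. The right side becomes a sum, over paths in a finite graph, of signed weights times non-empty products of the $S_{kj}$. For small $\rho>0$ the weights are absolutely summable.

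Double the graph to record the sign of each path, and move the negative terms to the left. Both sides are now path sums in finite graphs with non-negative weights. Their total weights are equal, because each product of segment series has mass one.

Divide by this total. Each side is then an utterance model. To obtain its transition probabilities, discard vertices which lie on no complete path of positive weight. Then multiply each edge weight by the total weight of completions from its end vertex, and divide by that from its start vertex.

The two models have the same output law. A one-segment utterance with unit $(k,0)$ has positive probability in the left model and zero probability in the right model. Since the $S_{kj}$ are linearly independent, the segmented laws differ. ∎

## C Existence of suitable features

### C.1 Regular models

The argument for (E1) is the standard one for locally linearly dependent operators [16]. Each context defines $N$ measures in the feature position. Choose the four contexts in turn, and suppose that those already chosen give measures spanning a space $\mathcal F$, with $\dim\mathcal F\le3N$.

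For a combination of words $w$, let $\Phi_w$ map $c$ to the measure $f\mapsto c\beta(fw)$, modulo $\mathcal F$. Take $w$ so that $\Phi_w$ has maximal rank, and suppose that $\Phi_wc=0$ with $c\neq0$. Then $\Phi_{w'}c$ lies in the image of $\Phi_w$ for every $w'$, since otherwise $\Phi_{w+\varepsilon w'}$ would have larger rank for small $\varepsilon\neq0$.

The first-frame space of $c\beta$ thus has dimension below $4N$. Claim 3 gives $c\beta=0$, contrary to the independence of the $\beta_i$. Hence $\Phi_w$ is injective.

The same argument applies to $\alpha$, and $A$ is invertible. The four contexts therefore give $4N$ independent measures, and features dual to them satisfy (E1).

For (E2), take $z_0=\sum_{d\le d_0}1^d$ with $d_0$ large enough to make $S(z_0)$ invertible. The series $S_i/S_i(z_0)$ are distinct, because the $S_i$ are linearly independent. Some combination $z_1$ therefore separates them. Add its letters to the features. ∎

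### C.2 Gaussian models

Let $\mathsf e_s$ be the letter $y\mapsto\exp(\mathrm i\,s^{\mathsf T}y)$. Draw $t_1,\dots,t_4$ and $s_1,\dots,s_{4N}$ independently from a density. Use the $\mathsf e_{t_k}$ as contexts. Use as features the $\mathsf e_{s_j}$ and the monomials of degree at most two in $y$. The monomials are unbounded, but gaussian frames have moments of every order, so the proof of Claim 7(a) is unaffected.

Put

$$\kappa_i(s)=m_i(\mathsf e_s)=\exp\left(\mathrm i\,s^{\mathsf T}\mu_i-\tfrac12s^{\mathsf T}(\gamma_i+\tau_i)s\right).$$

Then

$$m_i(\mathsf e_s\mathsf e_t)=\kappa_i(s)\,\kappa_i(t)\exp(-s^{\mathsf T}\gamma_it).\tag{18}$$

Since $D_i(1)<1$, equations (2) and (3) show that $\alpha_i(\mathsf e_t\mathsf e_s)$ and $\beta_i(\mathsf e_s\mathsf e_t)$ are, as functions of $s$, non-zero multiples of $\kappa_i(s)\exp(-s^{\mathsf T}\gamma_it)$ plus multiples of $\kappa_i(s)$.

The triples are distinct and each $\gamma_i\ne0$. Hence, almost surely, the $4N$ functions $\kappa_i(s)\exp(-s^{\mathsf T}\gamma_it_k)$ differ from each other and from every $\kappa_j$. Exponentials of distinct polynomials without constant term are linearly independent. The $4N$ analytic functions of $s$ defined by the contexts are therefore independent. Their determinant at $s_1,\dots,s_{4N}$ is almost surely non-zero, which gives (E1).

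Take

$$z_0=\sum_{d=2}^{d_0}1^d,\qquad z_1=\sum_{d=2}^{d_0}\mathsf e_{s_1}\mathsf e_{s_2}1^{d-2}.$$

The entries in (E2) are the values of (18) at $(s_1,s_2)$. These are values of distinct analytic functions, and so are almost surely distinct.

Finally, for features $f$ and $g$,

$$m_i(fg)=\sum_{d=2}^{d_0}S_i(fg1^{d-2})\Big/S_i(z_0).$$

Taking $f$ to be a coordinate and $g=1$ gives $\mu_i$. Taking two coordinates gives $\gamma_i+\mu_i\mu_i^{\mathsf T}$. Taking $f$ quadratic and $g=1$ gives $\tau_i+\gamma_i+\mu_i\mu_i^{\mathsf T}$. All three parameters are thus smooth functions of the quantities estimated in Claim 7(a). ∎
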